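# Fully random signatures are universal: the sharp rate for standard Gaussian weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Biagini, Gonon and Walter proved that linear readouts of the discrete-time randomised signature are universal when the random matrices have a prescribed block structure. We remove this structure and determine the rate of approximation. All weights are independent standard Gaussians, without normalisation by the dimension $N$. For $d$-dimensional streams of length $T\ge5$, Lipschitz targets are approximated uniformly with error $N^{-1/D+o(1)}$, where $D=d(2^{T-1}-1)$ if $d\ge2$ and $D=2^{T-1}-4/3$ if $d=1$. No readout of polynomially bounded norm achieves a better exponent. For every $T\ge2$ we obtain universality with a polynomial rate, and a uniform comparison between the RS-$W_1$ loss and the Wasserstein distance.

## 1 Introduction

This paper studies the randomised signature in which every hidden weight is drawn independently from $\mathcal N(0,1)$. We show that this reservoir is universal and find its exact approximation exponent.

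Randomised signatures go back to Cuchiero et al. (2022). Biagini, Gonon and Walter (2024) use their terminal increment to define a loss function, RS-$W_1$, for time series generation. To support this loss, they show that linear readouts approximate every continuous function of the stream that is affine in its last value. Their sampling schemes set most weights to zero: a triangular block stores the stream, and an independent random feature network reads it. The result gives no rate. Their hyperparameter tables, on the other hand, specify $\mathcal N(0,1)$ weights and the sigmoid, and mention neither blocks nor normalisation.

Other work treats different regimes. For matrices with variance of order $1/N$, Muça Cirone et al. (2023) and Piatti et al. (2026) identify infinite-width kernels, and Muça Cirone et al. (2024) prove universality for linear vector fields. Glückstad et al. (2025) recover signature terms by varying the initial state of a system with vector fields of depth two. Gonon et al. (2023) obtain rates for reservoirs with specially chosen sampling laws. For shallow sigmoidal networks with independent features, Fu and Wang (2026) reach the optimal Sobolev exponent. We know of no earlier universality theorem for the dense, unnormalised randomised signature.

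Our result is that its exponent for Lipschitz targets and $T\ge5$ is $1/D$, where

$$
D=\begin{cases}d\,(2^{T-1}-1),& d\ge2,\\[1mm] 2^{T-1}-\tfrac43,& d=1.\end{cases}\tag{1}
$$

Theorem 7 is the upper bound and Theorem 9 the matching lower bound. By comparison, piecewise multilinear interpolation with $N$ nodes has exponent $1/(d(T-1))$. For scalar streams of length ten, accuracy $\varepsilon$ thus requires a reservoir of dimension about $\varepsilon^{-511}$ in the worst case, against $\varepsilon^{-9}$ nodes.

The reason is saturation. The preactivations have size $\sqrt N$, so one time step turns a small normalised distance $r$ between two states into $\min(\sqrt r,N^{1/4}r)$. The square root is familiar from infinitely wide networks with step activation (Bietti and Bach, 2021), and Bach (2017) relates such kernel regularity to the number of independent features required. Here the features are not independent, because the same rows create the states and read them. Moreover, the sharp exponent requires control of $N^{1-o(1)}$ trajectories at once.

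We use the Gaussian conditioning method of Bolthausen (2014) and Bayati and Montanari (2011), together with oscillating readout weights whose conditional means are negligible outside a small neighbourhood. Approximation by Gaussian bumps (Maz'ya and Schmidt, 2007) and multilevel correction of residuals (Floater and Iske, 1996) are classical ideas that we adapt to the set of states. The lower bound tests against ridgelets (Candès, 1999) and applies the upper bound one time step earlier.

Our hypotheses do not contain those of Biagini et al. They allow more general weight distributions and need no Lipschitz or tail condition on the activation. We need neither injectivity nor $\sigma(0)=0$.

Section 2 describes the model and the geometry of its states. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 treats all horizons and the RS-$W_1$ loss.

## 2 Randomised signature with dense Gaussian weights

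Let $K\subset\mathbb R^d$ be compact, let $T\ge2$, and put $n=T-1$. For a stream $x\in K^T$ set $x_t^0=1$. Its randomised signature $h_t(x)=\mathrm{RS}_t(x)\in\mathbb R^N$ is given by $h_0=0$ and

$$
h_{t+1}(x)=h_t(x)+\sum_{i=0}^d x_{t+1}^i\,\phi_t^i(x),\qquad \phi_t^i(x)=\sigma\big(A^ih_t(x)+\xi^i\big),
$$

with $\sigma$ acting componentwise. The terminal increment is $\Delta\mathrm{RS}_T=\sum_i x_T^i\phi_n^i$. Every linear readout of it is affine in $x_T$, so the natural targets are

$$
f(x)=\sum_{i=0}^d x_T^i\,f^i(x_1,\dots,x_n).\tag{2}
$$

These include the targets of both universality results of Biagini et al. (2024).

**Sampling Scheme.** All entries of $A^0,\dots,A^d\in\mathbb R^{N\times N}$ and $\xi^0,\dots,\xi^d\in\mathbb R^N$ are independent $\mathcal N(0,1)$ variables. We write $a_j^i$ for the $j$-th row of $A^i$.

**Assumption A.** The function $\sigma$ is nondecreasing and Lipschitz, has finite limits $\sigma_-<\sigma_+$ at $-\infty$ and $+\infty$, and satisfies $|\sigma(\pm s)-\sigma_\pm|\le C/s$ for $s>0$.

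**Assumption B.** The function $\sigma$ is smooth, and $s^k\sigma^{(k)}(s)$ is bounded for every $k\ge1$.

Assumption A is in force throughout, while Assumption B is needed only in Section 4. Both hold for tanh, the sigmoid and its shifts, erf and arctan. With $\bar\sigma=(\sigma_++\sigma_-)/2$ and $\hat\sigma=(\sigma_+-\sigma_-)/2$, we have

$$
\sigma(s)=\bar\sigma+\hat\sigma\operatorname{sign}(s)+O\big((1+|s|)^{-1}\big).\tag{3}
$$

We take $N$ large and write $B=\log N$. Constants may depend on $d,T,K,\sigma$ and on fixed exponents, but not on $N$ or the target. The symbols $\lesssim$ and $\asymp$ hide constants, and $\lessapprox$ also hides a fixed power of $B$. The Lipschitz norm of a function is the larger of its supremum norm and its Lipschitz constant.

A quantity is *negligible* if it is $O(N^{-p})$ for every $p$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Our bounds are uniform, so polynomially many such events hold simultaneously. For example, $\|A^i\|\le3\sqrt N$ and $|\xi^i|\le2\sqrt N$ w.o.p.

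Talagrand's (1995) inequality says that a convex 1-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by more than $s$ with probability at most $4e^{-s^2/16}$. Hence, if $X$ has independent, uniformly bounded coordinates and $Q$ is an orthogonal projection, then

$$
|QX|=(\mathbb E|QX|^2)^{1/2}+O(B)\ \text{ w.o.p.},\qquad \mathbb E|QX|^2\ge\sum_jQ_{jj}\operatorname{Var}X_j.\tag{4}
$$

Until the end of Section 3 we enlarge $K$ to a cube containing $[-1,1]^d$. This is harmless because Lipschitz functions extend with the same norm.

### 2.1 Conditioning and oscillating weights

Let $\mathcal P\subset K^n$ be deterministic with $n|\mathcal P|\le N$. Put $V_t=\operatorname{span}\{h_s(x):s\le t,\ x\in\mathcal P\}$, and let $Q_t$ be the projection onto $V_{t-1}^\perp$. Let $\mathcal F_t$ be generated by the biases and the vectors $A^ih_s(x)$ with $s<t$, $x\in\mathcal P$.

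**Lemma 1.**

(a) For $t\le n$, the states $h_t(x)$, $x\in\mathcal P$, are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the rows $a_j^i$ are independent Gaussian vectors with mean $(I-Q_t)a_j^i$ and covariance $Q_t$.

(b) There are random orthonormal vectors $e_1,\dots,e_{n|\mathcal P|}$ whose span contains $V_n$, such that the $A^ie_k$ and $\xi^i$ are independent standard Gaussian vectors.

*Proof.* Suppose the matrices have been observed on a subspace, and a unit vector $e$ orthogonal to it is chosen from the observations. By rotational invariance, the $A^ie$ are new independent standard Gaussian vectors, and the matrices remain independent and standard Gaussian on the remaining orthogonal complement. Apply this along the Gram–Schmidt orthonormalisation of the states, ordered by time. For (b), continue with further directions if there are too few. ∎

For $N^{-1}\le r\le B^{-3}$ define

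$$
\chi_r(y)=r\cos(y/r)\,e^{-y^2/(2B^2r^2)},\qquad \Psi_r(y)=-\sqrt{\pi/2}\;e^{y^2/2}\chi_r'(y).
$$

For unit vectors $u,v$ and a standard Gaussian vector $a$, put $\Phi_r(u,v)=\mathbb E[\Psi_r(a\cdot v)\operatorname{sign}(a\cdot u)]$.

**Lemma 2.**

(a) We have $|\Psi_r(y)|\lesssim e^{-y^2/(4B^2r^2)}$ and $|\Psi_r'|\lesssim1/r$.

(b) If $Z$ is Gaussian with standard deviation at least $Br$, then $\mathbb E\Psi_r(Z)$ is negligible, uniformly in the mean of $Z$.

(c) If $\vartheta$ is the angle between $u$ and $v$, and $s=r^{-1}\tan\vartheta$, then

$$
\Phi_r(u,v)=\frac{r\operatorname{sign}(\cos\vartheta)}{\sqrt{1+s^2/B^2}}\exp\Big(-\frac{s^2}{2(1+s^2/B^2)}\Big).
$$

In particular, $\Phi_r(\cdot,v)$ is $O(1)$-Lipschitz on the sphere and negligible where $\sin\vartheta\gtrsim Br$.

*Proof.* Differentiating $\chi_r$ gives (a). It also shows that $\Psi_r$ is a sum of two terms, each a product of $e^{\pm iy/r}$, a Gaussian of width $\asymp Br$, and an affine function of $y/(Br)$ with bounded coefficients. Its Fourier transform therefore has bounded $L^1$ norm, of which only $O(e^{-cB^2})$ lies at frequencies below $1/(2r)$. At the other frequencies, the characteristic function of $Z$ has modulus at most $e^{-B^2/8}$. This proves (b).

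For (c), write $a\cdot u=(a\cdot v)\cos\vartheta+G\sin\vartheta$ with $G$ an independent standard Gaussian. Integrating over $a\cdot v$ gives $\operatorname{sign}(\cos\vartheta)\,\mathbb E\chi_r(G\tan\vartheta)$, which is the stated expression. Its derivative in $\vartheta$ is $O(|s|e^{-s^2/4})$ for $|s|\le B$ and $O(B^3e^{-B^2/4})$ otherwise. ∎

### 2.2 Geometry of the states

Put $\Lambda(r)=\min(\sqrt r,N^{1/4}r)$. This function is increasing and concave, and $\Lambda(r)\ge r$ on $[0,1]$. Define metrics on $K^t$ by $\rho_0=0$ and

$$
\rho_t(x,y)=\max\big\{|x_t-y_t|_\infty\wedge1,\ \Lambda(\rho_{t-1}(x,y))\big\}.
$$

We write $\rho=\rho_n$ and $R(x,y)=\Lambda(\rho_{n-1}(x,y))$.

A $\rho$-ball of radius $r<1$ is a box with half-widths $\delta_n(r)=r$ and $\delta_{t-1}(r)=\max\{\delta_t(r)^2,N^{-1/4}\delta_t(r)\}$. Set

$$
M_n(r)=\prod_{t=1}^n\delta_t(r)^{-d},\qquad d_0=d\,2^n.
$$

Then

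$$
(r'/r)^{dn}\le M_n(r)/M_n(r')\le(r'/r)^{d_0}\qquad(0<r\le r'\le1).\tag{5}
$$

By comparison of volumes, a box with half-widths at least $\delta_t(r)$ contains at most $CM_n(r)\operatorname{vol}(\text{box})$ points of a $cr$-separated set. All counts below use this fact.

For $T\ge5$, the number $D$ in (1) is characterised by

$$
M_n(N^{-1/D})=N.\tag{6}
$$

Indeed, let $r=N^{-1/D}$. If $d\ge2$, then $D\ge2^n$, every step of the recursion for $\delta_t$ is a squaring, and $M_n(r)=r^{-d(2^n-1)}$. If $d=1$, then $2^{n-1}\le D<2^n$. The only step that is not a squaring is $\delta_1=N^{-1/4}\delta_2$, and $M_n(r)=N^{1/4}r^{-(3\cdot2^{n-2}-1)}$.

Fix $\kappa>0$. For $\varepsilon>0$, put $M=M_n(\varepsilon)$ if $n\ge2$ and $M=M_1(\varepsilon)/\varepsilon$ if $n=1$. We call $\varepsilon$ *admissible* if

$$
N^{-1/5}\le\varepsilon\le N^{-\kappa}\qquad\text{and}\qquad M\le N^{1-\kappa}.
$$

Write $\delta_t=\delta_t(\varepsilon)$. Admissibility implies $\delta_t\ge N^{-3/8}$ for $t\ge2$, since otherwise $\delta_1\delta_2<1/N$.

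**Lemma 3.** Let $\varepsilon$ be admissible and $|\mathcal P|\lesssim M$. W.o.p., the following hold for all $1\le t\le n$, all $x,y,z\in\mathcal P$ and all real $\alpha,\beta,\gamma$.

(a) We have $|h_t(x)|\asymp|Q_th_t(x)|\asymp\sqrt N$ and $|h_t(x)-h_t(y)|\lesssim\sqrt N\max\{\rho_t(x,y),\delta_t\}$.

(b) If $\rho_t(x,y)\ge\delta_t$, then
$$|Q_t(\alpha h_t(x)+\beta h_t(y))|\gtrsim\sqrt N\big(|\alpha+\beta|+\rho_t(x,y)|\beta|\big).$$

(c) If $n\ge2$ and $R:=\min\{R(x,y),R(x,z)\}\ge\varepsilon$, then
$$|Q_n(\alpha h_n(x)+\beta h_n(y)+\gamma h_n(z))|\ge c\sqrt N\,R|\alpha|/B^2-CB(|\alpha|+|\beta|+|\gamma|).$$

*Proof.* The bound $|h_t|\lesssim\sqrt N$ is deterministic. Since $x_t^0=y_t^0=1$,

$$
\sum_{i=0}^d|\alpha x_t^i+\beta y_t^i|\gtrsim|\alpha+\beta|+|\beta||x_t-y_t|.\tag{7}
$$

The Gram matrix of the vectors $\sigma(\xi^i)/\sqrt N$ is w.o.p. close to its mean, which is positive definite. Together with (7), this gives (a) and (b) for $t=1$.

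Suppose they hold at time $t$, and condition on $\mathcal F_t$. Put $\bar\rho=\max\{\rho_t(x,y),\delta_t\}$ and

$$
Y_j^i(x)=\frac{a_j^i\cdot h_t(x)+\xi_j^i}{\sqrt N},\qquad U_j^i=\frac{Y_j^i(y)-Y_j^i(x)}{\bar\rho}.
$$

The bounds $\|A^i(I-Q_t)\|\le3\sqrt N$ and $|\xi^i|\le2\sqrt N$ are $\mathcal F_t$-measurable and hold w.o.p. They give

$$
\sum_j\big((\mathbb EY_j^i(x))^2+(\mathbb EU_j^i)^2\big)\lesssim N.\tag{8}
$$

We drop the indices $i,j$ where possible. By (a), $\operatorname{Var}Y(x)\asymp1$ and $\operatorname{Var}U\lesssim1$. If $\rho_t(x,y)\ge\delta_t$, then by (b) both eigenvalues of the covariance of $(Y(x),U)$ are $\asymp1$. Let $\Delta=\sigma(\sqrt NY(y))-\sigma(\sqrt NY(x))$.

*First part: the upper bound.* We claim that

$$\mathbb E\Delta^2\lesssim\Lambda(\bar\rho)^2\big(1+(\mathbb EU)^2\big).$$

We may assume that $\bar\rho$ is below a small constant. Then $Y_s=Y(x)+s\bar\rho U$ has variance $\asymp1$ for $s\in[0,1]$. By Gaussian regression, the product of $\mathbb E[|U|^k\mid Y_s]$ and the density of $Y_s$ is $O(1+|\mathbb EU|^k)$. Since

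$$\Delta=\int_0^1\sqrt N\bar\rho\,U\sigma'(\sqrt NY_s)\,ds$$

and $\sigma'$ is integrable, we get $\mathbb E[(1+|U|)|\Delta|]\lesssim\bar\rho(1+(\mathbb EU)^2)$. The claim follows from $|\Delta|\lesssim\min(1,\sqrt N\bar\rho|U|)$.

By (4) and (8), w.o.p. $|\phi_t^i(x)-\phi_t^i(y)|\lesssim\sqrt N\Lambda(\bar\rho)+B$. The last term is absorbed because $\Lambda(\bar\rho)\ge\delta_{t+1}\ge N^{-3/8}$. The recursion now gives the upper bound in (a) at time $t+1$.

*Second part: the lower bounds.* The projection $Q_{t+1}$ is $\mathcal F_t$-measurable and has corank $o(N)$. By (8), at least $N/2$ indices $j$ satisfy $(Q_{t+1})_{jj}\ge1/2$ and $|\mathbb EY_j^i(x)|+|\mathbb EU_j^i|\le C$ for all $i$. Fix such an index. If $\rho_t(x,y)\ge\delta_t$, the density of $(Y(x),U)$ is bounded below on $[-3,3]^2$.

For bounded $\alpha,\beta$, let $S=\alpha\sigma(\sqrt NY(x))+\beta\sigma(\sqrt NY(y))$. The events $\{Y(x),Y(y)\ge1\}$ and $\{Y(x),Y(y)\le-1\}$ have probability $\gtrsim1$. This follows from the density bound, or from $\bar\rho=\delta_t=o(1)$ in the other case. On these events $S=(\alpha+\beta)\sigma_\pm+O(N^{-1/2})$. Thus $|\alpha+\beta|$ and $|\mathbb ES|$ are $O(\sqrt{\operatorname{Var}S}+N^{-1/2})$. As $\beta\Delta=S-(\alpha+\beta)\sigma(\sqrt NY(x))$, it follows that

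$$
|\alpha+\beta|+|\beta|(\mathbb E\Delta^2)^{1/2}\lesssim\sqrt{\operatorname{Var}S}+N^{-1/2}.\tag{9}
$$

Choose $s_0>0$ with $\sigma(s_0)>\sigma(-s_0)$. For $0<s\le1$, the integral of $\sigma(\sqrt N(\cdot+s))-\sigma(\sqrt N\,\cdot)$ over $[-s-s_0/\sqrt N,\ s_0/\sqrt N]$ is $\gtrsim s$. By Cauchy–Schwarz, the integral of its square is $\gtrsim s^2/(s+N^{-1/2})\asymp\Lambda(s)^2$. The density bound therefore gives $\mathbb E\Delta^2\gtrsim\Lambda(\rho_t(x,y))^2$ whenever $\rho_t(x,y)\ge\delta_t$.

Now normalise $|\alpha|+|\beta|=1$ and let

$$X=\alpha\,\Delta\mathrm{RS}_{t+1}(x)+\beta\,\Delta\mathrm{RS}_{t+1}(y).$$

Its coordinates are bounded and independent, and $Q_{t+1}X=Q_{t+1}(\alpha h_{t+1}(x)+\beta h_{t+1}(y))$. Variances add over the channels $i$. By (4), (7) and (9), w.o.p.

$$
\frac{|Q_{t+1}X|+B}{\sqrt N}\gtrsim|\alpha+\beta|+|\beta|\Big(|x_{t+1}-y_{t+1}|+\mathbf 1_{\rho_t(x,y)\ge\delta_t}\Lambda(\rho_t(x,y))\Big).
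$$

A polynomial net makes this uniform in $(\alpha,\beta)$. Taking $\beta=0$ completes (a). If $\rho_{t+1}(x,y)\ge\delta_{t+1}$, the bracket is at least $\rho_{t+1}(x,y)$. The right side is then $\gtrsim N^{-3/8}$, so $B$ is absorbed and (b) follows.

*Third part: three streams.* Take $t=n-1$ and $|\alpha|+|\beta|+|\gamma|=1$, and add $\gamma\,\Delta\mathrm{RS}_n(z)$ to $X$. Put $r=R^2/B^3$ and $Z=\Psi_r(Y_j^0(x))$, with $j$ as in the second part.

Both $\rho_{n-1}(x,y)$ and $\rho_{n-1}(x,z)$ are at least $R^2\ge\delta_{n-1}$. By (b), the standard deviation of $Y_j^0(x)$ given $Y_j^0(y)$ is $\gtrsim R^2$, and likewise given $Y_j^0(z)$. By Lemma 2(b), the mean of $Z$ and the contributions of $y,z$ to $\operatorname{Cov}(X_j,Z)$ are negligible. The other channels are independent of $Z$.

If $p$ is the density of $Y_j^0(x)$, integration by parts gives

$$\mathbb E[Z\operatorname{sign}Y_j^0(x)]=\sqrt{2\pi}\,r\,p(0)+O(Br^2)\asymp r.$$

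The remainder in (3) contributes $O(B/\sqrt N)=o(r)$. So $|\operatorname{Cov}(X_j,Z)|\ge c|\alpha|r$ up to a negligible term, while $\mathbb EZ^2\lesssim Br$. Hence $\sqrt{\operatorname{Var}X_j}\ge c|\alpha|R/B^2$ up to a negligible term. Now (4) and a net of coefficients give (c). ∎

## 3 Universal approximation with rates

Fix an admissible $\varepsilon$ and a maximal $\varepsilon$-separated set $\mathcal Z$ in $(K^n,\rho)$. Put

$$
u(x)=\frac{h_n(x)}{|h_n(x)|},\qquad\lambda=N^{\kappa/8},\qquad\Theta=\lambda\sqrt{M/N}\le N^{-3\kappa/8}.
$$

Let $\|f\|_\rho$ denote the Lipschitz norm for $\rho$. By Lemma 3, w.o.p.

$$
|u(z)-u(z')|\asymp\rho(z,z'),\qquad|u(z)+u(z')|\gtrsim1\qquad(z,z'\in\mathcal Z).\tag{10}
$$

We first approximate on $\mathcal Z$ by the functions $\Phi_r$. This step is deterministic.

**Lemma 4.** Assume (10), and let $\|f\|_\rho\le1$. There is a finite family of *atoms* $(b,r,z,v)$ such that

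$$
\Big|f(x)-\sum b\,\Phi_r(u(x),v)\Big|\le\lambda\varepsilon\qquad(x\in\mathcal Z),
$$

with the following properties.

- The coefficients satisfy $|b|\le\lambda$, and the radii $r\in[\varepsilon,B^{-3}]$ take $O(B)$ values.
- For each radius $r$, the anchors $z\in\mathcal Z$ form a $cr$-separated set, and each is used $O(1)$ times.
- Each $v$ is a unit vector in the span of $O(1)$ elements of $u(\mathcal Z)$, and $|v-u(z)|\lesssim r$.

*Proof.* Identify $\mathcal Z$ with $S=u(\mathcal Z)$, equipped with the Euclidean metric. We prove the following claim, in which $C_0$ does not depend on $L$.

*For fixed $L>1$, large $N$ and $r\in[\varepsilon,B^{-3}]$, every 1-Lipschitz $f$ on $S$ with $|f|\le r$ is within $r/L$ of a $C_0$-Lipschitz sum of atoms of radius $r$ with coefficients $O_L(1)$.*

Apply the claim to the rescaled residuals at the radii $r_l=B^{-3}L^{-l}$. The $l$-th residual has Lipschitz constant at most $\lambda_l=CB^3(1+C_0)^l$ and supremum at most $\lambda_lr_l$. Stop when $r_l<\varepsilon$. Then $l\le1+B/\log L$, so $\lambda_l\le\sqrt\lambda$ if $L$ is a large constant. This yields the lemma.

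*First part: approximation by Gaussians.* Extend $f$ to $\mathbb R^N$ with the same bounds. Let $(u_k)$ be a maximal $r$-separated subset of $S$, and put

$$\tau_k(u)=|u-u_k|/r,\qquad\Omega(\tau)=(1+\tau)^{-2d_0-2}.$$

By (5) and (10), $\sum_k\Omega(\tau_k)^{1/2}\lesssim1$ on $\mathbb R^N$. The functions

$$f_k=f\,\frac{(2-\tau_k)_+}{\max\{1,\sum_l(2-\tau_l)_+\}}$$

are $O(1)$-Lipschitz, are bounded by $r$, and sum to $f$ on $S$.

Fix a small $\eta>0$. Let $E_k$ be spanned by $u_k$ and a maximal $\eta r$-separated subset of $S\cap\{\tau_k\le1/\eta\}$. Its dimension is $O_\eta(1)$. Let $\Pi_k$ be the orthogonal projection onto the affine space $H_k=\{v\in E_k:v\cdot u_k=1\}$. For $u\in S$ with $\tau_k\le1/\eta$,

$$|u-\Pi_ku|\le\eta r+r^2/\eta^2\le2\eta r.$$

On $H_k-u_k$, consider $y\mapsto f_k(u_k+ry)/r$. It is within $\eta$ of a finite combination $q_k$ of translates of $e^{-|y|^2/2}$ such that $|q_k|+|\nabla q_k|\le C\Omega(|y|)$, with $C$ independent of $\eta$. To see this, mollify the function, which does not increase its Lipschitz constant. Then use that Gaussian translates span a dense subspace of the Schwartz space: a tempered distribution annihilating all of them has zero Fourier transform. By Arzelà–Ascoli, $q_k$ can be taken, in orthonormal coordinates, from a finite list that depends on $\eta$ but not on $N$. In particular, the number of translates, their centres and their coefficients are $O_\eta(1)$.

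By Pythagoras,

$$g_k(u)=r\,q_k\Big(\frac{\Pi_ku-u_k}{r}\Big)\,e^{-|u-\Pi_ku|^2/(2r^2)}$$

is a combination of functions $re^{-|u-v|^2/(2r^2)}$ with $v\in H_k$. We have $|g_k|/r+|\nabla g_k|\le C\Omega(\tau_k)$ everywhere, and $|g_k-f_k|\le Cr\min\{\eta,\Omega(\tau_k)\}$ on $S$. Thus $\sum_kg_k$ is $C$-Lipschitz and within $Cr\sqrt\eta$ of $f$ on $S$, with $C$ independent of $\eta$. Choose $\eta$ so that $C\sqrt\eta\le1/(2L)$.

*Second part: replacing the Gaussians.* Replace $re^{-|u-v|^2/(2r^2)}$ by $\Phi_r(u,\hat v)$, where $\hat v=v/|v|$. For a unit vector $u$, put $\tau=|u-\hat v|/r$. Then $|v|=1+O(r^2)$, $|u-v|^2=|v|r^2\tau^2+(|v|-1)^2$, and the angle between $u$ and $\hat v$ is $2\arcsin(r\tau/2)$.

Divide both functions by $r$ and view them as functions of $\tau\in[0,2B]$. By Lemma 2(c), both converge to $e^{-\tau^2/2}$ locally in $C^1$. They and their derivatives are bounded by $Ce^{-\tau^2/C}$. So their difference and its derivative are $o(1)\Omega(\tau)$. At points of $S$ with $\tau\ge B$, both functions are negligible, by the second bound in (10).

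The total change is therefore $o(r)$ on $S$, and its Lipschitz constant on $S$ is $o(1)$. For points at distance at least $r$, the latter follows from the former. For closer points, it follows term by term from the derivative bound, or from negligibility and the separation $\gtrsim\varepsilon$ of $S$. This proves the claim. ∎

All choices above can be made measurably. We now realise the atoms with the rows of the reservoir. The resulting error is not yet of size $\varepsilon$, but it is close to a function of small Lipschitz norm.

**Lemma 5.** Let $J\subset\{1,\dots,N\}$ be deterministic with $|J|\asymp N$, and fix a channel $i$. Let $f$ be a random function with $\|f\|_\rho\le1$, determined by the biases, the states $h_n(z)$ for $z\in\mathcal Z$, and the rows with index outside $J$.

There is a vector $w$ supported on $J$, determined by $f$, these states and the rows in $J$, with the following property. W.o.p. $|w|^2\lessapprox\Theta^2\varepsilon$, and for each channel $k$ the error $e=\langle w,\phi_n^k\rangle-\mathbf 1_{k=i}f$ satisfies

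$$
|e(x)|\lessapprox\Theta+\lambda\varepsilon,\qquad|e(x)-e(x')|\lessapprox\Theta\rho(x,x')+\lambda\varepsilon\qquad(x,x'\in K^n).
$$

*Proof.* If (10) fails, set $w=0$. Otherwise take the atoms of Lemma 4 and define, for $j\in J$,

$$
\omega_j=\hat\sigma^{-1}\sum b\,\Psi_r(a_j^i\cdot v),\qquad w_j=|J|^{-1}\omega_j\mathbf 1_{|\omega_j|\le N\Theta\varepsilon}.
$$

W.o.p. all functions involved are $N^C$-Lipschitz for the Euclidean metric. By a polynomial net, it suffices to treat a fixed pair $x,x'$.

Apply Lemma 3 to $\mathcal P=\mathcal Z\cup\{x,x'\}$. Condition on $\mathcal F_n$ and on the rows outside $J$, and let $\mathbb E$ denote the conditional expectation. The atoms are now fixed, and the rows in $J$ are independent Gaussians with covariance $Q=Q_n$. We use $Y_j^k$ and (8) at time $t=n$. By Lemma 3, each atom has $|Qv|\asymp1$, and

$$
\operatorname{dist}(Qv,\mathbb RQu(x))\gtrsim\rho(x,z)\qquad\text{if }\rho(x,z)>B^2r.\tag{11}
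$$

*First part: the mean.* We show that w.o.p.

$$
\Big||J|^{-1}\sum_{j\in J}\mathbb E[\omega_j\phi_{n,j}^k(x)]-\mathbf 1_{k=i}f(x)\Big|\lessapprox\lambda\varepsilon.\tag{12}
$$

For $k\ne i$, this follows from independence and Lemma 2(b). Let $k=i$. If $\rho(x,z)>B^2r$, then by (11) and Lemma 2 both $\mathbb E[\Psi_r(a_j^i\cdot v)\phi_{n,j}^i(x)]$ and $\Phi_r(u(x),v)$ are negligible.

The number of remaining atoms is $\lessapprox1$. For each of them, consider the empirical average

$$|J|^{-1}\sum_{j\in J}\Psi_r(a_j^i\cdot v)\,\sigma(a_j^i\cdot h_n(x)+\xi_j^i).$$

By Hoeffding's inequality, it is w.o.p. within $B/\sqrt N$ of its conditional mean.

We also evaluate this average without the conditioning. Apply Lemma 1(b) to each of the polynomially many sets consisting of $x$ and $O(1)$ points of $\mathcal Z$. For one of these sets, $v$ and $h_n(x)$ lie in the span of its vectors $e_l$. For any fixed values of their $O(1)$ coordinates in that basis, the summands are i.i.d. and bounded. Hoeffding's inequality and a polynomial net give concentration uniformly over these coordinates. By (3) and $|h_n(x)|\asymp\sqrt N$, the average is therefore $\hat\sigma\Phi_r(u(x),v)+O(B/\sqrt N)$ w.o.p.

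So the mean in (12) differs from $\sum b\,\Phi_r(u(x),v)$ by $\lessapprox\lambda/\sqrt N$. Replace $x$ by a point of $\mathcal Z$ within distance $\varepsilon$. Each $\Phi_r$ changes by $O(\varepsilon)$, and all but $\lessapprox1$ of them are negligible at both points. Lemma 4 now gives (12).

*Second part: second moments.* We show that, for all $s\ge\varepsilon$,

$$
\mathbb E\omega_j^2\lessapprox\lambda^2M\varepsilon,\qquad\mathbb E\big[\omega_j^2\mathbf 1_{|Y_j^k(x)|\le s}\big]\lessapprox\lambda^2M\varepsilon s.\tag{13}
$$

It is enough to treat the atoms of one radius $r$. Each has $\mathbb E\Psi_r(a_j^i\cdot v)^2\lesssim Br$. By Lemmas 3(b) and 2(b), the mixed moment of two atoms is negligible unless their anchors are within $B^2r$. Hence a sum over any $m$ of these atoms has second moment $\lessapprox\lambda^2mr$. By (5), $M_n(r)r\le M_n(\varepsilon)\varepsilon$, which gives the first bound.

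For $n=1$, the same estimate gives the second bound by the definition of $M$. For $k\ne i$, the second bound follows from independence. So let $n\ge2$ and $k=i$.

For $R\ge r$, the number of anchors with $R(x,z)\le2R$ is $O(M_n(r)R^{2d})$, since then $|z_{n-1}-x_{n-1}|\lesssim R^2$. The atoms with $R(x,z)\le B^4r$ thus contribute

$$\lessapprox\lambda^2M_n(r)r^{2d+1}\le\lambda^2M\varepsilon^2,$$

again by (5). Divide the other atoms into $O(B)$ shells $R<R(x,z)\le2R$ with $B^4r\le R\le1$, and treat each shell separately.

For two atoms in a shell, consider

$$\mathbb E\big[\Psi_r(a_j^i\cdot v)\,\Psi_r(a_j^i\cdot v')\,\mathbf 1_{|Y_j^i(x)|\le s}\big].$$

By (11), its absolute value is $O(sBr/R)$. By Lemma 2(b), it is negligible unless $Qv$ is within $Br$ of the span of $Qv'$ and $Qu(x)$. In that case there are coefficients with

$$|Q(\alpha u(z)+\beta u(z')+\gamma u(x))|\le2Br,\qquad\max(|\alpha|,|\beta|)=1,$$

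and then $|\gamma|\lesssim1$. We apply Lemma 3 three times.

- Part (c), with first stream the anchor whose coefficient has modulus one, gives $R(z,z')\lesssim B^3r$.
- Part (c), with first stream $x$, gives $|\gamma|\lesssim B^3r/R$.
- Part (b) then gives $\rho(z,z')\lesssim B^3r/R$.

Given $z$, the anchor $z'$ therefore lies in a box with half-widths $\lessapprox\delta_t(r)$ for $t<n$ and $\lessapprox r/R$ for $t=n$. There are $\lessapprox R^{-d}$ such anchors. The shell contributes

$$\lessapprox\lambda^2\,M_n(r)R^{2d}\cdot R^{-d}\cdot\frac{sr}{R}\le\lambda^2M\varepsilon s.$$

This proves (13).

*Third part: concentration.* Put $\bar\rho=\max\{\rho(x,x'),\varepsilon\}$ and

$$\Delta_j=\phi_{n,j}^k(x)-\phi_{n,j}^k(x'),\qquad s_j=|\mathbb E(Y_j^k(x)-Y_j^k(x'))|+B\bar\rho.$$

By (8), $\sum_{j\in J}s_j\lessapprox N\bar\rho$. Outside an event of negligible probability, $|Y_j^k(x)-Y_j^k(x')|\le s_j$. Then (3) gives

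$$|\Delta_j|\lesssim\mathbf 1_{|Y_j^k(x)|\le2s_j}+(\sqrt N\varepsilon)^{-1},$$

and the last term is at most $\varepsilon$. Since $\lambda^2M=N\Theta^2$, (13) yields

$$\sum_{j\in J}\mathbb E[\omega_j^2|\Delta_j|]\lessapprox N^2\Theta^2\varepsilon\bar\rho.$$

Consequently, the truncation in $w_j$ changes the mean of $\sum_jw_j\Delta_j$ by $\lessapprox\Theta\bar\rho$. This sum has variance $\lessapprox\Theta^2\varepsilon\bar\rho$ and summands of size $O(\Theta\varepsilon)$. By Bernstein's inequality, it deviates from its mean by $\lessapprox\Theta\bar\rho$ w.o.p. Together with (12), this bounds $e(x)-e(x')$.

The same argument with the first bound in (13), and with $1$ in place of $\bar\rho$, bounds $e(x)$. Finally, $\mathbb E|w|^2\lessapprox\Theta^2\varepsilon$ and $w_j^2\lesssim\Theta^2\varepsilon^2$, so Bernstein's inequality bounds $|w|^2$. ∎

A bounded number of corrections removes the Lipschitz part of the error.

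**Proposition 6.** Let $n\ge1$, let $\varepsilon$ be admissible, and let $f^0,\dots,f^d$ be deterministic with $\|f^i\|_\rho\le1$. W.o.p. there is $w\in\mathbb R^N$ with

$$
\max_i\sup_{K^n}|\langle w,\phi_n^i\rangle-f^i|\le N^\kappa\varepsilon,\qquad|w|^2\le N^{\kappa-1}M\varepsilon.
$$

*Proof.* Split the indices into $\lceil4/\kappa\rceil$ batches of comparable size. Apply Lemma 5 on the first batch for each channel, and add the resulting vectors. For each residual $g=f^i-\langle w,\phi_n^i\rangle$ and a large constant $C$, set

$$\tilde g(x)=\min_{z\in\mathcal Z}\{g(z)+B^C\Theta\rho(x,z)\}.$$

By Lemma 5, w.o.p. $|g-\tilde g|\lessapprox\lambda\varepsilon$ on $K^n$ and $\|\tilde g\|_\rho\le N^{-\kappa/4}$. If the latter fails, replace $\tilde g$ by zero.

The functions $\tilde g$ are determined by the biases, the states on $\mathcal Z$ and the rows already used. So Lemma 5 applies to $N^{\kappa/4}\tilde g$ on the next batch, and we continue in this way. After the last batch, the remaining target is at most $1/N$. The accumulated error is $\lessapprox\lambda\varepsilon$, and the total readout has squared norm $\lessapprox\Theta^2\varepsilon$. ∎

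**Theorem 7.** Let $T\ge5$, let $K\subset\mathbb R^d$ be compact, and let $\sigma$ satisfy Assumption A. Let $\kappa>0$, and let $f$ have the form (2), with each $f^i$ of Euclidean Lipschitz norm at most one. With overwhelming probability there is $w\in\mathbb R^N$ with $|w|\le1$ and

$$
\sup_{x\in K^T}|f(x)-\langle w,\Delta\mathrm{RS}_T(x)\rangle|\le N^{-1/D+\kappa}.
$$

*Proof.* Since $\rho(x,y)\ge|x-y|_\infty\wedge1$, we have $\|f^i\|_\rho\lesssim1$. For small $\kappa$, the choice $\varepsilon=N^{-1/D+\kappa}$ is admissible by (5) and (6). Proposition 6 gives error $O(N^{-1/D+2\kappa})$ and $|w|^2\lesssim\varepsilon$. Replace $\kappa$ by $\kappa/3$. ∎

## 4 Optimality of the rate

For a fixed past $(x_1,\dots,x_{n-1})$, a readout is a sum of ridge functions of $x_n$. Changing the past perturbs their parameters. We first show that a perturbed sum is very unlikely to reproduce details finer than the perturbation. Let $\mathbb B$ be the ball of radius two about the origin in $\mathbb R^d$.

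**Lemma 8.** Let Assumptions A and B hold, and fix $\kappa,\Gamma>0$. Let $\varepsilon\ge N^{-1/5}$ and $r=\varepsilon N^{2\kappa}\le N^{-\kappa}$. There is a 1-Lipschitz function $g$ on $\mathbb R^d$ with $|g|\le\varepsilon$ and the following property.

Let $w\in\mathbb R^N$ and $\bar\theta_j\in\mathbb R^{d+1}$ be deterministic, with $|w|\le N^\Gamma$ and $|\bar\theta_j|\le B^2$. Put $\theta_j=\bar\theta_j+rG_j$ for independent standard Gaussian vectors $G_j$, and $F(y)=\sum_jw_j\sigma(\sqrt N\,\theta_j\cdot(1,y))$. Then

$$
\mathbb P\Big(\sup_{\mathbb B}|F-g|\le\varepsilon N^{-(d+1)\kappa}\Big)\le e^{-cr^{-d}}.
$$

*Proof.* Put $\ell=\varepsilon N^\kappa$ and $q=N^{-d\kappa}$. Let $k$ be a sufficiently large integer, depending on $d,\kappa,\Gamma$. Choose $\psi=\psi_0^{(k)}$ with $\psi_0\in C_c^\infty(-1,1)$ and $\psi_0^{(k-1)}(0)\ne0$, so that $\int\psi(t)\operatorname{sign}(t)\,dt\ne0$. Let $\varphi$ be a smooth radial probability density supported in the unit ball of $\mathbb R^{d-1}$. For $d=1$, omit $\varphi$ and all transverse variables.

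*First part: tests and target.* Let $e$ range over a maximal $C\ell$-separated subset of a small spherical cap in $S^{d-1}$, and let $b$ range over such a subset of $[0,1/2]$. There are $H\asymp\ell^{-d}$ pairs $\iota=(e,b)$, and $qH\asymp r^{-d}$. Define

$$\nu_\iota(y)=\psi\Big(\frac{e\cdot y-b}{\varepsilon}\Big)\varphi\big(y-(e\cdot y)e\big).$$

These functions are supported in $\mathbb B$ and have squared $L^2$ norm $c_0\varepsilon$.

Tests with the same direction have disjoint supports. For $e\ne e'$, there is a unit vector orthogonal to $e'$ whose scalar product with $e$ is $\gtrsim\ell$. Integrating by parts $k$ times along it gives $|\langle\nu_\iota,\nu_{\iota'}\rangle|\lesssim N^{-k\kappa}$. So the absolute off-diagonal row sums of the Gram matrix are $o(\varepsilon)$.

Each point lies in $O(\ell^{-(d-1)})$ supports. Put $\mu=\varepsilon\ell^{(d-1)/2}/B$. By Hoeffding's inequality and a polynomial net, there are signs $s_\iota$ such that

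$$g=\mu\sum_\iota s_\iota\nu_\iota$$

satisfies $|g|\le\varepsilon$ and $|\nabla g|\le1$. Moreover, $s_\iota\langle g,\nu_\iota\rangle=(c_0+o(1))\varepsilon\mu$.

Say that test $\iota$ *fails* if $s_\iota\langle F,\nu_\iota\rangle\le c_0\varepsilon\mu/2$. On the event in the lemma, Bessel's inequality bounds the number of failures by

$$
\frac{C\varepsilon^2N^{-2(d+1)\kappa}}{\varepsilon\mu^2}\lesssim B^2N^{-(2d+1)\kappa}H=o(qH).\tag{14}
$$

*Second part: one ridge function.* Fix $\iota$ and write $y=(b+\varepsilon t)e+y'$ with $y'\perp e$. For almost every $\theta$,

$$\theta\cdot(1,y)=\beta(\varepsilon t+\zeta_0+\zeta'\cdot y'),\qquad\beta\ne0,\quad\zeta=(\zeta_0,\zeta')\in\mathbb R\times e^\perp.$$

Then $\langle F,\nu_\iota\rangle=\varepsilon\sum_jw_jX_\iota(\theta_j)$, where

$$X_\iota(\theta)=\iint\psi(t)\varphi(y')\,\sigma\big(\sqrt N\beta(\varepsilon t+\zeta_0+\zeta'\cdot y')\big)\,dt\,dy'.$$

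We have $|X_\iota|\lesssim\min\{1,(\varepsilon/|\zeta|)^k\}$. To see this, let $|\zeta|\ge8\varepsilon$ and integrate by parts $k$ times in $t$. If $|\zeta'|\ge|\zeta|/4$, move the derivatives onto $\varphi$ along $\zeta'$. Otherwise $|\varepsilon t+\zeta_0+\zeta'\cdot y'|\ge|\zeta|/4$, and Assumption B applies.

Thus $X_\iota=O(N^{-k\kappa})$ outside the cone $\mathcal C_\iota=\{|\zeta|<\ell\}$. On this cone, $\theta/\beta$ is within $\ell$ of $(-b,e)$. The cones are therefore disjoint if the separation constant $C$ is large.

Call $(j,\iota)$ *likely* if $\mathbb P(\theta_j\in\mathcal C_\iota)\ge N^{-d-2}$. For likely pairs we claim

$$
\big|\mathbb E[X_\iota(\theta_j)\mid\theta_j\in\mathcal C_\iota]\big|\lesssim N^{d+2-k\kappa},\qquad\operatorname{Var}(X_\iota(\theta_j)\mid\theta_j\in\mathcal C_\iota)\gtrsim q.\tag{15}
$$

Averaging over the intercept of $\theta_j$ replaces $\sigma(\sqrt N\,\cdot)$ by a function whose $k$-th derivative is $O(r^{-k})$. Hence $|\mathbb EX_\iota(\theta_j)|\lesssim(B^2\varepsilon/r)^k\le N^{-k\kappa}$. With the estimate outside the cone, this gives the first bound.

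For the second, put $\tau=C_1/(\sqrt N\varepsilon)$. If $C_1$ is large and $c_1$ is small, then (3) gives $|X_\iota|\gtrsim1$ on $\{|\beta|\ge\tau,\ |\zeta|\le c_1\varepsilon\}$. The map

$$(\beta,\zeta)\mapsto(\beta+\tau\operatorname{sign}\beta,\ c_1\varepsilon\zeta/\ell)$$

sends $\mathcal C_\iota$ injectively into this set and has Jacobian $\asymp q$.

In these coordinates, $\theta_j$ has density $|\beta|^dp(\theta)$, where $p$ is its Gaussian density. Outside a set of negligible probability, $|\theta-\bar\theta_j|\le Br$. There the map increases $|\beta|$ and moves $\theta$ by $O(\tau+B^2\ell)\le r/B$, so it changes $p$ by a bounded factor. The image therefore has probability $\gtrsim q\,\mathbb P(\theta_j\in\mathcal C_\iota)$. This proves (15).

*Third part: many tests fail.* The events that $\theta_j$ falls into a cone that is not likely for $j$ are independent, and their probabilities sum to at most $1/N$. Except with probability $N^{-H/2}$, at least $H/2$ cones contain no such $\theta_j$.

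Condition on which cone, if any, contains each $\theta_j$. For these cones, (15) gives $\langle F,\nu_\iota\rangle/\varepsilon=S_\iota+o(\mu)$, where $S_\iota$ is the centred sum of the $w_jX_\iota(\theta_j)$ with $\theta_j\in\mathcal C_\iota$. The $S_\iota$ are independent because the cones are disjoint.

By (15) and boundedness of $X_\iota$, we have $\mathbb ES_\iota^4\lesssim q^{-1}(\mathbb ES_\iota^2)^2$. Every nonzero centred variable with finite fourth moment satisfies

$$\frac{(\mathbb ES^2)^3}{\mathbb ES^4}\le(\mathbb E|S|)^2\le4\,\mathbb ES^2\;\mathbb P(S\le0),$$

by Hölder's and the Cauchy–Schwarz inequalities. So $\mathbb P(s_\iota S_\iota\le0)\gtrsim q$, which also holds if $S_\iota=0$. By Chernoff's bound, $\gtrsim qH$ tests fail, except with probability $e^{-cqH}$. Comparison with (14) proves the lemma. ∎

It remains to find many pasts that each supply a new perturbation. Proposition 6 provides them.

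**Theorem 9.** Let $T\ge5$, let $K\subset\mathbb R^d$ be compact with nonempty interior, and let $\sigma$ satisfy Assumptions A and B. For all $\kappa,\Gamma>0$ there are deterministic functions $f_N$ of $x_{T-1}$ alone, of Lipschitz norm at most one, such that with overwhelming probability

$$
\inf_{|w|\le N^\Gamma}\ \sup_{x\in K^T}|f_N(x_{T-1})-\langle w,\Delta\mathrm{RS}_T(x)\rangle|\ge N^{-1/D-\kappa}.
$$

*Proof.* It suffices to prove the bound $N^{-1/D-C'\kappa}$ for small $\kappa$, with $C'$ depending only on $d$ and $T$. Put $\sqrt\delta=N^{-1/D-\kappa}$. Let $\mathcal P$ be a product grid in a cube contained in $K^{n-1}$, with spacing $\delta_t(\sqrt\delta)$ at time $t$. It is $\delta$-separated for $\rho_{n-1}$. By (5) and (6), its cardinality $m\asymp M_{n-1}(\delta)$ satisfies

$$
N^{1+\kappa}\lesssim m\,\delta^{-d/2}\lesssim N^{1+d_0\kappa}.\tag{16}
$$

We use $V_{n-1}$ and $\mathcal F_n$ for this set. They do not depend on how its streams are continued at time $n$.

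*First part: singular values.* Let $\mathsf H$ be the $N\times(d+1)m$ matrix with columns $\phi_{n-1}^i(p)$, $p\in\mathcal P$. Since $D>10$, (5) and (16) show that $\delta N^{-2\kappa}$ is admissible at horizon $n-1$ for small $\kappa$.

For a sign vector $s=(s_p^i)$, apply Proposition 6 at that horizon to

$$f^i=\sum_{p\in\mathcal P}s_p^i\big(\delta/2-\rho_{n-1}(\cdot,p)\big)_+.$$

W.o.p. there is $w$ with

$$|\mathsf H^\top w-\delta s/2|_\infty\le\delta N^{-\kappa},\qquad|w|^2\lesssim N^{d_0\kappa-1}m\delta.$$

Put $\tau=\sqrt{N\delta}\,N^{-d_0\kappa}$. Let $P$ project onto the span of the right singular vectors of $\mathsf H$ with singular values below $\tau$. Then $|P\mathsf H^\top w|\le\tau|w|=o(\delta\sqrt m)$, so $|Ps|^2=o(m)$.

By Fubini's theorem and Markov's inequality, w.o.p. this holds for all but a fraction $1/N$ of the sign vectors. The average of $|Ps|^2$ over all $s$ is the rank of $P$. Hence only $o(m)$ singular values of $\mathsf H$ are below $\tau$.

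*Second part: selection of pasts.* Since $h_t$ is affine in $x_t$, we have $\dim V_{n-1}\lesssim m\delta^d=o(m)$. Suppose $p_1,\dots,p_{l-1}$ have been chosen, where $l\le m':=\lfloor m/(8(d+1))\rfloor$. Let $E$ be spanned by $V_{n-1}$ and their columns, so that $\dim E\le m/4$.

The matrix $P_{E^\perp}\mathsf H$ has at most $m/2$ singular values below $\tau$. The squared norms of the images of any $m$ orthonormal vectors therefore sum to at least $m\tau^2/2$. Take one minimising unit vector from each block of $d+1$ columns. It follows that, for some $p_l$, the corresponding block of $P_{E^\perp}\mathsf H$ has least singular value at least $\tau/2$. This selects $p_1,\dots,p_{m'}$ in an $\mathcal F_n$-measurable way.

*Third part: the union bound.* Choose $y_0$ and $0<c_2\le1$ with $y_0+c_2\mathbb B\subset K$. Define $\theta_j(p)\in\mathbb R^{d+1}$ by

$$\sqrt N\,\theta_j(p)\cdot(1,y)=a_j^0\cdot h_n(p,y_0+c_2y)+\xi_j^0.$$

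Lemma 1(b), applied to $d+1$ affinely independent continuations of $p$, shows that w.o.p. $|\theta_j(p)|\lesssim B$ for all $j$ and $p$.

Given $\mathcal F_n$, the vector $\theta_j(p)$ is a known vector plus a fixed invertible linear image of $(a_j^0\cdot\phi_{n-1}^i(p)/\sqrt N)_{i=0}^d$. Condition also on the parameters at $p_1,\dots,p_{l-1}$. By Lemma 1(a) and the second part, the $\theta_j(p_l)$ are then independent Gaussians with covariance at least $r^2I$, where $r=c\sqrt\delta\,N^{-d_0\kappa}$.

On an enlarged probability space we can therefore write $\theta_j(p_l)=\bar\theta_{jl}+rG_{jl}$. Here the $G_{jl}$ are independent standard Gaussian vectors, independent of all earlier variables and of $(\bar\theta_{jl})_j$. The event $\mathcal E$ that the selection succeeds and all $|\bar\theta_{jl}|\le B^2$ holds w.o.p.

Take $g$ from Lemma 8, with $\varepsilon=rN^{-2\kappa}$ and with $\Gamma+1$ in place of $\Gamma$. Put $\eta=\varepsilon N^{-(d+1)\kappa}$. For fixed $w$ with $|w|\le N^{\Gamma+1}$, successive conditioning and (16) give

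$$
\mathbb P\Big(\mathcal E,\ \max_{l\le m'}\sup_{y\in\mathbb B}|\langle w,\phi_n^0(p_l,y_0+c_2y)\rangle-g(y)|\le\eta\Big)\le e^{-cm'r^{-d}}\le e^{-c'N^{1+\kappa}}.
$$

The ball $\{|w|\le N^{\Gamma+1}\}$ has an $N^{-2}$-net with $e^{O(N\log N)}$ points. Passing to the net changes each output by $O(N^{-3/2})$. So w.o.p. every $w$ in this ball has error at least $\eta/2$.

Finally, set $f_N(x_n)=c_2\,g((x_n-y_0)/c_2)$. The error $\langle w,\Delta\mathrm{RS}_T\rangle-f_N$ is affine in $x_T$, with intercept $\langle w,\phi_n^0\rangle-f_N$. Since $K$ contains a ball, the supremum of its modulus over $x_T\in K$ is at least a constant times the modulus of this intercept. Applying the previous bound to $w/c_2$ gives error $\gtrsim\eta\asymp N^{-1/D-(d_0+d+4)\kappa}$. ∎

**Remark 10.** For $\alpha$-Hölder targets, $0<\alpha\le1$, and polynomially bounded readouts, the exact exponent is $\alpha/D$. Such a target is within $C\varepsilon^\alpha$ of a function of Lipschitz norm $C\varepsilon^{\alpha-1}$, and Theorem 7 with $\varepsilon=N^{-1/D}$ gives the upper bound. For the lower bound, $\varepsilon^{\alpha-1}f_N$ has bounded Hölder norm, with $\varepsilon$ as in the last proof. We do not determine the exponent for $T\le4$ or for readouts of superpolynomial norm.

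## 5 All horizons and the RS-$W_1$ metric

For probability measures $\mu,\nu$ on $K^T$, the loss of Biagini et al. (2024) is

$$\text{RS-}W_1(\mu,\nu)=\big|\mathbb E_\mu\Delta\mathrm{RS}_T-\mathbb E_\nu\Delta\mathrm{RS}_T\big|.$$

A trained generator depends on the sampled reservoir, so a useful comparison with $W_1$ must hold for all measures at once. Let $\mu',\nu'$ denote the marginals of the first $T-1$ values.

**Corollary 11.** Let $T\ge2$, let $K$ be compact, and let Assumption A hold. There are $c,C>0$ such that the following hold with overwhelming probability.

(a) Simultaneously for all $f$ of the form (2) whose $f^i$ have Lipschitz norm at most one, some $w$ with $|w|\le1$ has uniform error at most $N^{-c}$.

(b) Simultaneously for all $\mu$ and $\nu$,
$$W_1(\mu',\nu')\le C\big(\text{RS-}W_1(\mu,\nu)+N^{-c}\big).$$

Moreover, under any coupling of the reservoirs for different $N$, almost surely the best readout error tends to zero for every $f$ of the form (2) with continuous $f^i$.

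*Proof.* By (5), we can choose $0<a\le1/5$ such that $\varepsilon=N^{-a}$ has $M\le\sqrt N$. Proposition 6 with $\kappa=a/2$ then gives error and readout norm at most $\sqrt\varepsilon$.

Apply this in each channel to the $O(\delta^{-dn})$ multilinear hat functions of a grid with mesh $\delta$. Each has Lipschitz norm $O(1/\delta)$. By linearity, every target in (a) has a readout with norm $O(\delta^{-dn-1}\sqrt\varepsilon)$ and error $O(\delta+\delta^{-dn-1}\sqrt\varepsilon)$. Taking $\delta=\varepsilon^{1/(2dn+4)}$ proves (a).

Part (b) follows from (a) and Kantorovich–Rubinstein duality, after centring and rescaling the test function. The last assertion follows from (a), the Borel–Cantelli lemma and the density of Lipschitz functions. ∎

Appending a fixed final value to each stream extends these conclusions to arbitrary continuous functions of the original stream, and to its full law.
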